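# A DOUBLY INEXACT INTERIOR PROXIMAL BUNDLE METHOD UNDER A SHARP CONDITION ON THE ORACLE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a non-smooth convex function with an oracle that returns valid cutting planes whose errors $\eta_k$ are unknown and uncontrolled. Harada proved that a doubly inexact interior proximal bundle method converges if the oracle errors and the subproblem errors are summable and exact evaluations are available on request. We split the oracle calls in advance into consecutive finite blocks $I_j$ and assume only that $\sum_j\min_{k\in I_j}\eta_k<\infty$. For every interior proximal distance in Harada's sense, a modified method converges to a minimizer, provided that one exists and the subproblems are solved with duality gaps tending to zero. No exact evaluation is used. In dimension $n\ge2$, no method can weaken this condition: for every deterministic or randomized method there is one partition into blocks such that every error sequence under which its iterates are guaranteed to converge to a minimizer satisfies the condition. In particular, no method has this guarantee for all errors tending to zero. For Lagrangian relaxation of feasible convex programs, we also obtain primal recovery with no additional assumption on the distance.

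**Key words.** bundle method, inexact oracle, proximal distance, convergence of iterates, Lagrangian relaxation, primal recovery

**AMS subject classifications.** 90C25, 90C30

## 1. Introduction

We consider the problem

$$\text{minimize } f(x),\quad x\in\overline X,\tag{1.1}$$

where $X\subset\mathbb R^n$ is convex with nonempty interior, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and $X\subset\operatorname{int}\operatorname{dom}f$. The function is known through an oracle. The $k$th call, made at a point $y^k\in X$, returns an affine function $\ell_k$ with

$$\ell_k\le f\ \text{ on }\mathbb R^n,\qquad \eta_k:=f(y^k)-\ell_k(y^k)\ge0 .\tag{1.2}$$

The error $\eta_k$ is neither reported nor controlled. This is the situation in Lagrangian relaxation when the relaxed problems are solved by a heuristic.

Harada [8] proposed a bundle method for this oracle. It uses an interior proximal distance and minimizes its model with errors $\gamma_k$. His main theorem states that the iterates converge to a solution if $\sum\eta_k<\infty$, $\sum\gamma_k<\infty$, and $f$ can be evaluated exactly after many null steps.

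We determine how far the hypothesis on the oracle can be weakened. Fix a partition of the call indices into consecutive finite blocks $I_1,I_2,\dots$, and consider the condition

$$\sum_{j=1}^\infty\ \min_{k\in I_j}\eta_k<\infty.\tag{1.3}$$

Only one call in each block has to be accurate, and the method is not told which one. We show that (1.3) suffices for a modified bundle method, whenever a solution exists and the subproblems can be solved with $\gamma_k\to0$ (Theorem 4.3). Conversely, if $n\ge2$, every method has a partition for which (1.3) is necessary (Theorem 6.3). The two theorems characterize the classes of errors under which convergence of the iterates can be guaranteed.

We compare these results with earlier work from three points of view.

The first is model minimization. Inexact minimization was treated by Kiwiel [10] for Bregman distances and an exact oracle, and then in [8]. We keep the notion of inexactness of [8], but the errors need only tend to zero. Three cuts are enough for the bundle.

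The second is evaluation. Kiwiel [9] and Solodov [20] use oracles whose accuracy can be prescribed. For unknown bounded errors, Kiwiel [12] and de Oliveira, Sagastizábal and Lemaréchal [5] obtain asymptotic optimality up to the error level, and they also allow invalid cuts. Recent work on proximal algorithms with non-summable errors [13, 14] concerns mainly approximate solutions and relies on contraction or regularization. For convergence of the whole sequence to an exact solution, the standard hypothesis is $\sum\mu_k\eta_k<\infty$ with step sizes satisfying $\sum\mu_k=\infty$; see [1, 4, 11]. For prescribed step sizes this is a special case of (1.3), which also admits errors that do not tend to zero. More generally, given any method for the oracle (1.2) with $n\ge2$, our method with a suitable partition tolerates strictly more error sequences (Corollary 6.4).

The third is the stabilizing term. General stabilizing terms were studied by Frangioni [7], and ours are the proximal distances of Auslender and Teboulle [1]. We remove the additional assumptions (AD1)–(AD3) of [8] and its boundedness assumption on $\partial f$. We also include the quadratic distance with an indicator function, which is asked for in [8, Section 7]. A variant with a fixed center needs no induced distance, if the stabilizing term is strictly convex and finite at some solution.

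For Lagrangian relaxation, we recover primal solutions without assumptions (AL1) and (AL2) of [8]. Here it is enough that the block minima in (1.3) tend to zero.

Several ingredients are borrowed. The analysis of decrease steps follows [1], and absolute tolerances in the acceptance test appear in [15]. Primal averaging is classical for multiplier methods [22], and the fixed-center variant is a Tikhonov regularization. The impossibility for vanishing errors is in the spirit of Bakushinskii's veto for ill-posed problems [2]. Our hard function hides its minimizers as in the lower bounds of [16], and the use of blocks was suggested by Talagrand's description of meager filters [21]. To our knowledge, the characterization by (1.3) is new.

Section 2 states the algorithm and Section 3 describes the distances. Section 4 proves convergence, and Section 5 treats Lagrangian relaxation. Section 6 proves necessity. Section 7 concludes.

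We write $f^*$ for the optimal value of (1.1) and $X^*$ for its solution set. The subdifferential of $d(\cdot,x)$ at $y$ is $\partial_1d(y,x)$. A function $F$ is *level-bounded* if all its sublevel sets are bounded, and *supercoercive* if $F(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. Standard facts of convex analysis are taken from [19].

## 2. Algorithm

A *partition* is given by integers $0=T_0<T_1<\cdots$. Its blocks and block minima are

$$I_j=\{T_{j-1}+1,\dots,T_j\},\qquad \varepsilon_j=\min_{k\in I_j}\eta_k .$$

A *cut* is an affine function that is at most $f$ on $\overline X$. A *bundle* is a finite nonempty set of cuts. The index $k$ counts oracle calls, and $t$ counts decrease steps.

An answer that rejects a trial point can be trusted, because every cut is valid. An answer that accepts it may be wrong. The algorithm therefore accepts a point only after it has passed the descent test throughout a whole block.

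**Algorithm 1.**

**Step 0 (Initialization).** Choose a partition, $m\in(0,1)$, $0<\lambda_L\le\lambda_0\le\lambda_U$, numbers $\tau_t>0$ with $\sum\tau_t<\infty$, and $x^0\in X$. Make the first call at $x^0$. Set $\tilde f_0=\ell_1(x^0)$ and $t=0$, and choose a bundle $\mathcal B\ni\ell_1$.

**Step 1 (Model minimization).** Let $\varphi=\max_{b\in\mathcal B}b$. Find a convex combination $a$ of the cuts in $\mathcal B$ and a point

$$y\in\operatorname{argmin}\{a+\lambda_t^{-1}d(\cdot,x^t)\}.\tag{2.1}$$

Set $\gamma=\varphi(y)-a(y)$ and $\delta=\max\{\tilde f_t-a(y),0\}$. If this is the first execution of Step 1 for the current $t$, set $a^\circ=a$.

**Step 2 (Evaluation).** Make the next oracle call at $y$, and let $\ell$ be the answer.

**Step 3 (Descent test).** If

$$\ell(y)\le a(y)+(1-m)\delta+\tau_t\tag{2.2}$$

fails, choose a bundle $\mathcal B\supset\{a^\circ,a,\ell\}$ and go to Step 1. **[Null step]**

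**Step 4 (Confirmation).** If the calls made since the last execution of Step 1 do not yet include a whole block, go to Step 2.

**Step 5 (Update).** Set $x^{t+1}=y$, $a_t=a$ and $\delta_t=\delta$. Let $\tilde f_{t+1}$ be the largest value received at $y$. Choose $\lambda_{t+1}\in[\lambda_L,\lambda_U]$ and any bundle. Increase $t$ by one and go to Step 1. **[Decrease step]**

The number $\gamma\ge0$ is the duality gap in the minimization of $\varphi+\lambda_t^{-1}d(\cdot,x^t)$. The slope of $a$ is a $\gamma$-subgradient of $\varphi$ at $y$, so Step 1 is the inexact minimization of [8].

When $\delta>0$, (2.2) reads $\tilde f_t-\ell(y)\ge m\delta-\tau_t$, which is the usual descent test with a small slack. With blocks of length one, Step 4 never repeats a call.

Our assumptions on the errors are the following.

**(B1)** $\sum_j\varepsilon_j<\infty$.

**(B2)** The gaps $\gamma$ of the successive executions of Step 1 tend to zero.

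The partition is chosen before the errors are seen. The next proposition shows what one partition can cover.

**Proposition 2.1.**

*(i) Given $\mu_k\ge0$ with $\sum\mu_k=\infty$, there is a partition for which (B1) holds whenever $\sum\mu_k\eta_k<\infty$.*

*(ii) Given positive $r_k\to0$, there is a partition for which (B1) holds whenever $\eta_k=O(r_k)$.*

*(iii) If $|I_j|=2^j$, then (B1) holds whenever $\sum\eta_k^p<\infty$ for some $p>0$.*

*(iv) If $|I_j|=2^j$, then (B1) holds almost surely for random errors such that, for some $c,\kappa>0$,*

$$\mathbb P(\eta_k\le\epsilon\mid\eta_1,\dots,\eta_{k-1})\ge c\,\epsilon^\kappa\quad\text{for all } k \text{ and all } \epsilon\in(0,1].$$

*Proof.* For (i), take blocks with $\sum_{k\in I_j}\mu_k\ge1$. Then $\varepsilon_j\le\sum_{k\in I_j}\mu_k\eta_k$. For (ii), choose $T_j$ with $r_{T_j}\le2^{-j}$. In (iii), $\varepsilon_j\le2^{-j/p}(\sum\eta_k^p)^{1/p}$. In (iv), $\mathbb P(\varepsilon_j>j^{-2})\le\exp(-c2^jj^{-2\kappa})$, and the Borel–Cantelli lemma applies. ∎

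For example, (iv) covers independent errors that are uniformly distributed on $[0,1]$.

## 3. Interior proximal distances

**Definition 3.1.** We consider the following properties of $d:\mathbb R^n\times X\to[0,+\infty]$ and $H:\overline X\times X\to[0,+\infty)$.

**(D1)** For each $x\in X$, the function $d(\cdot,x)$ is convex, lower semicontinuous, and strictly convex on $X$. Moreover, $d(x,x)=0$ and $\operatorname{dom}\partial_1d(\cdot,x)=X$.

**(D2)** For all $x,y\in X$, $v\in\partial_1d(y,x)$ and $w\in\overline X$,
$$\langle v,w-y\rangle\le H(w,x)-H(w,y).$$

**(D3)** For each $w\in\overline X$, the function $H(w,\cdot)$ is level-bounded. A bounded sequence $\{x^t\}\subset X$ converges to $w$ if and only if $H(w,x^t)\to0$.

For open $X$, these properties follow from (P1)–(P8) of [8]. They therefore cover the Bregman distances and regularized $\varphi$-divergences admitted there.

They also hold for a closed set $X$ if $H(y,x)=\frac12\|y-x\|^2$ and $d(\cdot,x)$ is $H(\cdot,x)$ on $X$ and $+\infty$ elsewhere. Indeed, $v-(y-x)$ is then normal to $X$ at $y$, so

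$$\langle v,w-y\rangle\le\langle y-x,w-y\rangle\le H(w,x)-H(w,y).$$

We call this $d$ the *extended quadratic distance*.

**Lemma 3.2.** *Assume (D1). Let $x\in X$ and $\lambda>0$, let $a$ be affine, and suppose that $y$ minimizes $a+\lambda^{-1}d(\cdot,x)$. Then $y\in X$, the minimizer is unique, and this function is level-bounded. If (D2) holds, then*

$$\lambda\,(a(y)-a(w))\le H(w,x)-H(w,y)\qquad(w\in\overline X).\tag{3.1}$$

*Proof.* Every minimizer satisfies $-\lambda\nabla a\in\partial_1d(y,x)$, and hence lies in $X$. Strict convexity on $X$ gives uniqueness. A closed proper convex function with one nonempty bounded sublevel set is level-bounded [19, Corollary 8.7.1]. Finally, (3.1) is (D2) with $v=-\lambda\nabla a$. ∎

**Remark 3.3.** If $\varphi+\lambda_t^{-1}d(\cdot,x^t)$ is level-bounded, it has a minimizer. The subdifferential sum rule then completes Step 1 with $\gamma=0$.

This is always the case if $d(\cdot,x^t)$ is supercoercive, or if the bundle contains a constant cut. By Lemma 3.2 it is also the case after every null step, because $a^\circ$ is kept. As in [8], the convergence statements below concern runs in which Step 1 is always completed.

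## 4. Convergence

We first estimate the effect of a decrease step. We then show that only finitely many null steps occur at each center, whatever the oracle errors are.

### 4.1. Decrease step

Let $I_{j(t)}$ be the block that confirms $x^{t+1}$. The indices $j(t)$ are strictly increasing. Put

$$e_t=\tau_t+\varepsilon_{j(t)},\qquad \Delta_t=f(x^t)-a_t(x^{t+1}),\qquad \Lambda_N=\sum_{t<N}\lambda_t .$$

**Lemma 4.1.** *Assume (D1) and (D2). At every decrease step, $\Delta_t\ge0$ and, for all $w\in\overline X$,*

$$f(x^{t+1})\le f(x^t)-m\Delta_t+e_t,\tag{4.1}$$

$$\lambda_t\big(f(x^t)-a_t(w)\big)\le H(w,x^t)-H(w,x^{t+1})+\lambda_t\Delta_t .\tag{4.2}$$

*After $N$ decrease steps,*

$$\sum_{t<N}\lambda_t\big(f(x^t)-a_t(w)\big)\le H(w,x^0)+R_N,\tag{4.3}$$

*where*

$$R_N:=\frac{\lambda_U}{m}\Big(f(x^0)-f(x^N)+\sum_{t<N}e_t\Big)\ge\lambda_U\sum_{t<N}\Delta_t .$$

*Proof.* Since $d\ge0$ and $d(x^t,x^t)=0$, (2.1) gives $a_t(x^{t+1})\le a_t(x^t)\le f(x^t)$. Thus $\Delta_t\ge0$. Since $\tilde f_t\le f(x^t)$, we also have $\delta_t\le\Delta_t$.

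All calls in $I_{j(t)}$ were made at $x^{t+1}$ and passed (2.2). One of them has error $\varepsilon_{j(t)}$. Hence

$$f(x^{t+1})\le a_t(x^{t+1})+(1-m)\delta_t+e_t .\tag{4.4}$$

Substituting $a_t(x^{t+1})=f(x^t)-\Delta_t$ into (4.4) gives (4.1). The same substitution in (3.1) gives (4.2). Summing (4.1) gives the lower bound on $R_N$, and summing (4.2) then gives (4.3). ∎

### 4.2. Null step

**Proposition 4.2.** *Assume (D1) and (B2). For arbitrary oracle errors, Algorithm 1 makes infinitely many decrease steps.*

*Proof.* Suppose that the algorithm stays forever at a center $x=x^t$. Each execution of Step 1 is followed by finitely many calls, so there are infinitely many null steps at $x$.

Number the executions of Step 1 at this center by $i=0,1,\dots$. Let $a^i,y_i,\gamma_i$ be their results, and let $b^i$ be the answer that rejects $y_i$. Put

$$D=\lambda_t^{-1}d(\cdot,x),\qquad \psi_i=a^i(y_i)+D(y_i)=\min(a^i+D).$$

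Step 3 and the definition of $\gamma_{i+1}$ give

$$b^i(y_i)>a^i(y_i)+\tau_t,\tag{4.5}$$

$$\max\{a^0,a^i,b^i\}(y_{i+1})+D(y_{i+1})\le\psi_{i+1}+\gamma_{i+1}.\tag{4.6}$$

First, we show that all these sequences are bounded. We have $\psi_i\le a^i(x)\le f(x)$, so (4.6) yields

$$\psi_0\le(a^0+D)(y_{i+1})\le\psi_{i+1}+\gamma_{i+1}\le f(x)+\gamma_{i+1}.$$

Hence $\{\psi_i\}$ is bounded. So is $\{y_i\}$, because $a^0+D$ is level-bounded by Lemma 3.2.

Take a closed ball in $\operatorname{int}X$. Both $f$ and $D$ are bounded on it, and $\psi_i-D\le a^i\le f$ there. The affine functions $a^i$ are thus uniformly bounded on a ball, so their coefficients are bounded.

Now $-\nabla a^i\in\partial D(y_i)$, and $\partial D$ has a closed graph. Therefore the closure $K$ of $\{y_i\}$ is a compact subset of $\operatorname{dom}\partial D=X\subset\operatorname{int}\operatorname{dom}f$. Choose $r>0$ and $M$ such that $f\le M$ at all points within distance $r$ of $K$. By (1.2) and (4.5),

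$$a^i(y_i)\le b^i(y_i)\le b^i(y_i)+r\|\nabla b^i\|\le M .$$

The left-hand side is bounded, so the coefficients of $b^i$ are bounded too.

Second, we pass to the limit. Since $\{\psi_i\}$ is bounded, $\liminf(\psi_{i+1}-\psi_i)\le0$. Along a suitable subsequence,

$$a^i\to a,\quad b^i\to b,\quad y_i\to y,\quad y_{i+1}\to y',\quad\psi_i\to\psi,\quad\psi_{i+1}\to\psi'\le\psi .$$

From $\psi_i\le a^i+D$ we get $\psi\le\inf(a+D)$. Lower semicontinuity of $D$, (4.6) and (B2) give

$$a(y)+D(y)\le\psi,\qquad\max\{a(y'),b(y')\}+D(y')\le\psi .$$

Thus $y$ and $y'$ both minimize $a+D$, and $b(y')\le a(y')$. By Lemma 3.2, $y=y'$. But (4.5) gives $b(y)\ge a(y)+\tau_t$, a contradiction. ∎

### 4.3. Global convergence

**Theorem 4.3.** *Assume (D1)–(D3), (B1) and (B2). Then Algorithm 1 generates a sequence with $f(x^t)\to f^*$. If $X^*\ne\emptyset$, then $\{x^t\}$ converges to a point of $X^*$.*

*Proof.* By Proposition 4.2 the sequence is infinite. Since the indices $j(t)$ are distinct, (B1) gives $\sum e_t<\infty$. By (4.1), the numbers $f(x^t)+\sum_{s\ge t}e_s$ are nonincreasing. Hence $f(x^t)$ tends to some $f_\infty\ge f^*$.

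If $f_\infty=-\infty$, then $f^*=-\infty$ and $X^*=\emptyset$, and we are done. Otherwise $\{R_N\}$ is bounded and $\sum\Delta_t<\infty$. Divide (4.3) by $\Lambda_N\ge N\lambda_L$ and use $a_t(w)\le f(w)$. In the limit, $f_\infty\le f(w)$ for every $w\in\overline X$. Thus $f_\infty=f^*$.

Let $w\in X^*$. Then $a_t(w)\le f^*\le f(x^t)$, so (4.2) gives

$$H(w,x^{t+1})\le H(w,x^t)+\lambda_U\Delta_t .$$

Therefore $H(w,x^t)$ converges for every $w\in X^*$. By (D3), $\{x^t\}$ is bounded.

Let $\bar x$ be a cluster point. Lower semicontinuity of $f$ gives $\bar x\in X^*$. By (D3), $H(\bar x,x^t)$ tends to zero along a subsequence, and hence along the whole sequence. Applying (D3) again, we obtain $x^t\to\bar x$. ∎

The theorem concerns individual runs. It therefore applies to the random errors of Proposition 2.1(iv).

### 4.4. Fixed center

Property (D3) is restrictive for Bregman distances on non-polyhedral sets [18]. The function $H$ can be avoided by keeping the center fixed. Given a partition $\{I_j\}$, define the coarser partition

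$$J_i=\bigcup_{2^{i-1}\le j<2^i}I_j,\qquad i\ge1.\tag{4.7}$$

**Algorithm 2** is Algorithm 1 with the following changes. Step 1 uses $d(\cdot,x^0)$ for every $t$ and sets $\delta=0$. The parameters are $\lambda_t=t+1$ and $\tau_t=(t+1)^{-2}$. Step 4 uses the blocks $J_i$.

**Theorem 4.4.** *Assume (D1), (B2), and (B1) for $\{I_j\}$. Suppose that $d(\cdot,x^0)$ is strictly convex on its effective domain and finite at some point of $X^*$. Then the iterates of Algorithm 2 converge to the unique minimizer $x^*$ of $d(\cdot,x^0)$ on $X^*$.*

*Proof.* Lemma 3.2 with $a=0$ shows that $d(\cdot,x^0)$ is level-bounded. Hence $x^*$ exists, and it is unique by strict convexity.

The proof of Proposition 4.2 applies with $x=x^0$, so the sequence is infinite. The point $x^{t+1}$ is confirmed by a block $J_i$ with $i\ge t+1$. The smallest error in this block is at most $2^{-t}\sum_j\varepsilon_j$. Thus (4.4) holds with $\delta_t=0$ and

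$$e_t=\tau_t+2^{-t}\sum_j\varepsilon_j,\qquad\text{so that }\lambda_te_t\to0.$$

Combining (4.4) with (2.1), we obtain

$$f(x^{t+1})+\lambda_t^{-1}d(x^{t+1},x^0)\le a_t(w)+\lambda_t^{-1}d(w,x^0)+e_t\qquad(w\in\overline X).\tag{4.8}$$

Take $w=x^*$ and use $a_t(x^*)\le f^*\le f(x^{t+1})$. It follows that $f(x^t)\to f^*$ and $\limsup d(x^t,x^0)\le d(x^*,x^0)$. The sequence is therefore bounded. By lower semicontinuity, each cluster point minimizes $d(\cdot,x^0)$ on $X^*$, and so equals $x^*$. ∎

The limit does not depend on the errors. The theorem applies, for example, to the matrix entropy distance $d(y,x)=\operatorname{tr}(y\log y-y\log x-y+x)$, with $X$ the cone of positive definite matrices.

## 5. Application to Lagrange relaxation

Consider a feasible program

$$\text{maximize } c(z)\quad\text{subject to}\quad z\in Z,\quad u_i(z)\le0\ \ (i\le n_1),\quad u_i(z)=0\ \ (n_1<i\le n).$$

Here $Z$ is convex, $c$ is concave, and $u_i$ is convex for $i\le n_1$ and affine otherwise. Let $c^*$ be the optimal value, and put

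$$L(z,x)=c(z)-\langle x,u(z)\rangle,\qquad f(x)=\sup_{z\in Z}L(z,x),\qquad\overline X=\mathbb R^{n_1}_+\times\mathbb R^{n-n_1}.$$

We keep the assumption $X\subset\operatorname{int}\operatorname{dom}f$. By weak duality, $f^*\ge c^*>-\infty$.

The oracle returns $\ell_k=L(\hat z_k,\cdot)$ for some $\hat z_k\in Z$. We assume that bundles consist of convex combinations of these answers and, if desired, of constants $c(z)$ with $z$ feasible. We form the same convex combinations of the corresponding primal points. Since $L(\cdot,w)$ is concave for $w\in\overline X$, each $a_t$ then comes with a point $z_t\in Z$ such that

$$a_t(w)\le L(z_t,w)\qquad(w\in\overline X).\tag{5.1}$$

**Theorem 5.1.** *Assume (D1), (D2), (B2) and $\varepsilon_j\to0$. For Algorithm 1, let $\bar z_N=\Lambda_N^{-1}\sum_{t<N}\lambda_tz_t$. Then the following hold.*

*(i) $\limsup u_i(\bar z_N)\le0$ for $i\le n_1$, and $u_i(\bar z_N)\to0$ for $i>n_1$.*

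*(ii) $\liminf c(\bar z_N)\ge f^*\ge c^*$.*

*(iii) If (B1) holds and $X^*\ne\emptyset$, then the constraint violations of $\bar z_N$ and $\max\{f^*-c(\bar z_N),0\}$ are $O(1/N)$.*

*Proof.* By Proposition 4.2, $\bar z_N$ is defined for all $N\ge1$. Concavity, (5.1) and (4.3) give

$$L(\bar z_N,w)\ge f^*-r_N(w),\qquad r_N(w):=\frac{H(w,x^0)+R_N}{\Lambda_N}\qquad(w\in\overline X).\tag{5.2}$$

Since $e_t\to0$ and $f(x^N)\ge f^*$, we have $R_N=o(N)$. Thus $r_N(w)\to0$ for each $w$. Taking $w=0$ proves (ii).

Let $v$ be the $i$th unit vector; if $i>n_1$, we also allow its negative. For $w\in\overline X\cap\operatorname{dom}f$ we have $w+v\in\overline X$, and

$$\langle v,u(\bar z_N)\rangle=L(\bar z_N,w)-L(\bar z_N,w+v)\le f(w)-f^*+r_N(w+v).\tag{5.3}$$

Let $N\to\infty$ and then take the infimum over $w$. This proves (i).

Under (B1), $\{R_N\}$ is bounded, so $r_N(w)=O(1/N)$. Taking $w=0$ in (5.2) and $w\in X^*$ in (5.3) proves (iii). ∎

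Algorithm 2 needs no averaging if (D1), (B1) and (B2) hold and $d(\cdot,x^0)$ is finite on $\overline X$. Indeed, (4.8) and (5.1) give $L(z_t,w)\ge f^*-e_t-\lambda_t^{-1}d(w,x^0)$. The same proof then yields (i) and (ii) for $z_t$.

## 6. Necessity of the block condition

We now consider arbitrary methods. Let $\mathcal F$ be the class of Lipschitz, level-bounded convex functions on $\mathbb R^n$.

**Definition 6.1.** A *method* draws a random seed $\omega$. It computes its $k$th query $y^k\in\mathbb R^n$ from $\omega$ and the first $k-1$ answers. It computes its $k$th output $\xi^k\in\mathbb R^n$ from $\omega$ and the first $k$ answers. These maps need only be measurable in $\omega$ for each fixed string of answers.

An *oracle* for $f$ assigns to each pair $(k,y)$ an affine function $\ell\le f$. It *obeys* a nonnegative sequence $\eta=(\eta_k)$ if $f(y)-\ell(y)\le\eta_k$ for all such pairs.

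A method *tolerates* $\eta$ if, for every $f\in\mathcal F$ and every oracle for $f$ that obeys $\eta$, its outputs converge almost surely to a minimizer of $f$ on $\overline X$.

We construct a function whose solution set contains a segment. During a long block of inaccurate calls, the oracle imitates a nearby function whose minimizers lie near one end of that segment. The exact answers between such blocks must not rule out later imitations. For this purpose we hide the position of the segment in a second coordinate.

Let $n\ge2$. After a translation and a scaling, which preserve $\mathcal F$, we may assume that $[-1,1]^n\subset X$. For $\alpha\in[0,1]$ and integers $i,p\ge0$, put $\alpha_i=2^{-i}\lfloor2^i\alpha\rfloor$ and

$$q(x)=\max_{l\ne2}|x_l|-1,\qquad V_i(x)=2^{-i}|x_2-\alpha_i|-2\cdot4^{-i},$$

$$G_p=\max\{q,V_0,\dots,V_p\},\qquad f_\alpha=\sup_pG_p .$$

For $p\ge1$ and $\sigma=\pm1$, put

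$$W_{p,\sigma}(x)=4^{-p-1}(\sigma x_1-2),\qquad F_{p,\sigma}=\max\{G_p,W_{p,\sigma}\}.$$

The functions $G_p$ and $F_{p,\sigma}$ are maxima of finitely many affine pieces with rational coefficients. All pieces are 1-Lipschitz and $G_0$ is level-bounded. Together with (i) below, this shows that $f_\alpha$ and $F_{p,\sigma}$ belong to $\mathcal F$.

**Lemma 6.2.**

*(i) $G_p\le F_{p,\sigma}\le G_{p+2}\le f_\alpha\le G_p+3\cdot4^{-p}$.*

*(ii) If $x_2\ne\alpha$, then $f_\alpha(x)=G_p(x)$ for some $p$.*

*(iii) Every minimizer $x$ of $F_{p,\sigma}$ on $\overline X$ satisfies $\sigma x_1\le-3/4$.*

*Proof.* (i) If $|x_1|\le1$, then $W_{p,\sigma}(x)\le-4^{-p-1}\le V_{p+2}(x)$. If $|x_1|>1$, then $W_{p,\sigma}(x)\le|x_1|-1\le q(x)$. Hence $F_{p,\sigma}\le G_{p+2}$. For $i>p$ we have $|\alpha_i-\alpha_p|\le2^{-p}$, so

$$V_i(x)\le2^{-p}\big(|x_2-\alpha_p|+2^{-p}\big)=V_p(x)+3\cdot4^{-p}.$$

This gives the last inequality. The remaining two are immediate.

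(ii) For large $i$ we have $V_i(x)\ge2^{-i}|x_2-\alpha|-3\cdot4^{-i}>0$. Since $V_i(x)\to0$, the supremum over $i$ is attained.

(iii) Let $x^\circ=(-3\sigma/4,\alpha,0,\dots,0)\in X$. Then $q(x^\circ)=-1/4$ and $V_i(x^\circ)\le-4^{-i}$. Hence

$$G_p(x^\circ)\le-4^{-p}<-\tfrac{11}{16}4^{-p}=W_{p,\sigma}(x^\circ).$$

A minimizer $x$ therefore satisfies $W_{p,\sigma}(x)\le F_{p,\sigma}(x)\le W_{p,\sigma}(x^\circ)$, which is the claim. ∎

**Theorem 6.3.** *Let $n\ge2$. For every method there is a partition $\{I_j\}$ such that every sequence $\eta$ tolerated by the method satisfies $\sum_j\min_{k\in I_j}\eta_k<\infty$.*

*Proof.* **Choice of the function.** There are countably many finite strings of affine functions with rational coefficients. After each such string of answers, the second coordinate of the next query is a random variable with at most countably many atoms. Fix $\alpha\in[0,1]$ that is an atom of none of these variables. Almost surely, no query that follows a string of rational answers has second coordinate $\alpha$.

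Let $O$ be the following exact oracle for $f_\alpha$. If $y_2\neq\alpha$, it takes the least $p$ given by Lemma 6.2(ii) and returns the first piece of $G_p$ active at $y$, in a fixed ordering. If $y_2=\alpha$, it returns any exact cut. Let $O_{p,\sigma}$ return the first piece of $F_{p,\sigma}$ active at $y$. This oracle is exact for $F_{p,\sigma}$. By Lemma 6.2(i), it is also an oracle for $f_\alpha$ with error at most $3\cdot4^{-p}$.

Consider any run in which every call is answered by one of these oracles. By induction, almost surely all answers are rational and no query has $y_2=\alpha$. Consequently, almost surely each answer is a minorant of $G_p$ for some finite $p$.

**Construction of the partition.** We define integers $0=p_0<p_1<\cdots$ and $0=T_0<T_1<\cdots$ recursively, and put $\rho_i=3\cdot4^{-p_i}$.

A *pattern* is a sequence $s=(s_1,s_2,\dots)$, finite or infinite, with entries in $\{-1,0,1\}$. The oracle $O^s$ for $f_\alpha$ answers the calls in $I_i$ by $O$ if $s_i=0$, and by $O_{p_i,s_i}$ otherwise.

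Suppose that $p_i$ and $T_i$ are defined for $i<j$. There are finitely many patterns $s$ of length $j-1$, and $G_p$ increases with $p$. We can therefore choose $p_j>p_{j-1}$ so that, for every such $s$, the event

$$A_s=\{\text{the first }T_{j-1}\text{ answers in the run with }O^s\text{ are minorants of }G_{p_j}\}$$

has probability at least $1-2^{-j}$.

For each such $s$ and each $\sigma=\pm1$, define an auxiliary oracle $\widetilde O^{s,\sigma}$ for $F_{p_j,\sigma}$. At a call $k\le T_{j-1}$, it returns the answer of $O^s$ if that answer is a minorant of $F_{p_j,\sigma}$. In all other cases, it returns the answer of $O_{p_j,\sigma}$. Since $F_{p_j,\sigma}\le f_\alpha$, it has the following property:

$$\text{the error of }\widetilde O^{s,\sigma}\text{ is at most }\rho_i\text{ on each }I_i\text{ with }i<j\text{ and }s_i\ne0,\text{ and is zero at all other calls.}\tag{6.1}$$

Call $(s,\sigma)$ *regular* if, in the run with $\widetilde O^{s,\sigma}$, the outputs converge almost surely to a minimizer of $F_{p_j,\sigma}$ on $\overline X$. By Lemma 6.2(iii), we can choose $T_j>T_{j-1}$ so that, for each of the finitely many regular pairs,

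$$\mathbb P\big(\sigma\,\xi_1^{T_j}<-\tfrac12\big)\ge1-2^{-j}\quad\text{in the run with }\widetilde O^{s,\sigma}.\tag{6.2}$$

This completes the recursion. The partition does not depend on any error sequence.

**Verification.** Let the method tolerate $\eta$, and put

$$S=\{j:\ \eta_k\ge\rho_j\text{ for all }k\in I_j\}.$$

Since $\sum\rho_j<\infty$, it suffices to show that $S$ is finite.

Suppose that $S$ is infinite. Let $s$ be the infinite pattern that vanishes outside $S$ and alternates between $1$ and $-1$ along $S$. Then $O^s$ is an oracle for $f_\alpha$ that obeys $\eta$.

Fix $j\in S$ and let $s'=(s_1,\dots,s_{j-1})$. By (6.1), $\widetilde O^{s',s_j}$ obeys $\eta$, so the pair $(s',s_j)$ is regular.

On the event $A_{s'}$, the runs with $O^s$ and $\widetilde O^{s',s_j}$ coincide through call $T_j$. Up to call $T_{j-1}$, this holds because the answers of $O^s$ are minorants of $G_{p_j}\le F_{p_j,s_j}$. During $I_j$, both oracles answer by $O_{p_j,s_j}$. Hence (6.2) gives

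$$\mathbb P\big(s_j\,\xi_1^{T_j}<-\tfrac12\big)\ge1-2^{1-j}\quad\text{in the run with }O^s .$$

By the Borel–Cantelli lemma, almost surely $s_j\xi_1^{T_j}<-1/2$ for all large $j\in S$. The signs $s_j$ alternate along $S$, so the outputs almost surely fail to converge. This contradicts the assumption that $\eta$ is tolerated. ∎

We regard Algorithm 1 as a method by taking the current center as its output. In the next statement, $d$ is any distance that satisfies (D1)–(D3) and is supercoercive in its first variable, and Step 1 follows any rule that ensures (B2). Such a rule exists by Remark 3.3. Such a distance is always available: replace $X$ by $\overline X$ and take the extended quadratic distance.

**Corollary 6.4.** *Let $n\ge2$.*

*(i) Let $\mathcal E$ be any set of nonnegative sequences. Some method tolerates all members of $\mathcal E$ if and only if there is one partition for which all members of $\mathcal E$ satisfy (1.3). In that case, Algorithm 1 with this partition tolerates them all.*

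*(ii) Every method fails to tolerate some nonincreasing sequence $\bar\eta$ with $\bar\eta_k\to0$. For a suitable partition, Algorithm 1 tolerates both $\bar\eta$ and every sequence tolerated by that method.*

*Proof.* Part (i) combines Theorems 4.3 and 6.3.

For (ii), take the partition given by Theorem 6.3, and put $\bar\eta_k=1/j$ for $k\in I_j$. This sequence violates (1.3), so it is not tolerated. Now use the partition (4.7). Merging blocks preserves (1.3), and the minimum of $\bar\eta$ on $J_i$ is $1/(2^i-1)$, which is summable. Theorem 4.3 completes the proof. ∎

## 7. Conclusions and further research

For an oracle that returns valid cuts, and for $n\ge2$, convergence of the iterates can be guaranteed on a class of errors exactly when their block minima are summable for one partition. A doubly inexact interior proximal bundle method attains this limit without exact evaluations. Primal recovery asks for less: by Theorem 5.1, blocks of length one give it for all errors tending to zero.

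Two questions remain open here. First, we have not bounded the number of oracle calls, and confirmation is expensive when blocks are long. It would be useful to combine the block condition with complexity bounds such as those in [6, 15, 17]. Second, the descent test relies on the validity of every cut. The corresponding characterization for oracles that may overestimate $f$, as in [3, 5, 12], requires a different argument.
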